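\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\X}{\mathcal{X}}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\ow}{\overline{w}}
\newcommand{\oa}{\overline{a}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the aggregation bound for combinatorial optimization with the OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the minimization of an Ordered Weighted Average (OWA) of $K$ linear cost functions under nonincreasing weights. Chassein, Goerigk, Kasperski and Zieli\'nski showed that averaging the cost functions in groups of size~$\ell$ loses a factor of at most $\ell\rho$, where $\rho\leq 1$ is determined by the partial sums of the weights. Their proof uses Chebyshev's sum inequality, repeated merging of costs, and the dual of a linearized fractional program. A short and self-contained proof of the same theorem is given here. It uses summation by parts twice, with the roles of costs and weights exchanged.
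\end{abstract}

\textbf{Keywords:} ordered weighted averaging; scenario aggregation; approximation algorithms; summation by parts

\section{Introduction}

A solution of a combinatorial problem often has to be judged under several cost functions, which represent different criteria or different scenarios. Yager's \emph{Ordered Weighted Averaging} (OWA) criterion~\cite{YA88} sorts the $K$ resulting costs and weights them by rank. Nonincreasing weights $w_1\geq\dots\geq w_K$ express aversion to risk and give a range of criteria between the average and the maximum.

For such weights, Kasperski and Zieli\'nski~\cite{KZ15} obtained a $w_1K$-approximate solution from a single-objective problem. For the maximum, Chassein and Goerigk~\cite{CG18} showed that averaging the scenarios in groups loses a factor of at most the group size. Chassein, Goerigk, Kasperski and Zieli\'nski~\cite{CGKZ18} unified the two guarantees. Their main theorem~\cite[Theorem~5]{CGKZ18} gives the ratio $\ell\rho$ for groups of size~$\ell$ and arbitrary nonincreasing weights, with $\rho$ defined in~\eqref{rho} below.

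That theorem rests on a two-sided estimate of the change in OWA caused by aggregation~\cite[Lemma~3]{CGKZ18}. One side is derived there from Chebyshev's sum inequality and the rearrangement inequality. For the other side, a merging lemma is applied repeatedly until each group has at most one nonzero cost. The remaining ratio is bounded by a fractional program, which is linearized, dualized, and evaluated by complementary slackness in two cases. Baak et al.~\cite[Proposition~7]{BGKZ23} later quoted the estimate and applied it to regrets. We know of no other proof of it.

In this note we prove the theorem with the same hypotheses and the same constant, in a few lines. The main step is to charge each group at the largest weight received by any of its members. Any $k$ groups are then charged at $k$ weights of different ranks, whose sum is at most $w_1+\dots+w_k$. This is exactly the quantity that $\rho$ controls, so one summation by parts finishes the estimate. No costs are merged and no auxiliary optimization problem is needed. The other side follows by shuffling each group and summing by parts once more.

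The tools are classical. Summation by parts is due to Abel. Arguments with partial sums are standard for majorization~\cite{MOA11}, for ordered norms~\cite{CS19}, and for operators on Lorentz sequence spaces~\cite{J99}. The shuffling step is the usual reason why averaging cannot increase a symmetric convex function (see~\cite{MOA11}). For a single group, our charging step reduces to the bound $w_i\leq w_1$ used in~\cite{KZ15}. Our contribution is the observation that doing this group by group gives the exact constant~$\ell\rho$ directly.

Section~\ref{sec:form} fixes the notation. Section~\ref{sec:main} contains the proof and a discussion of the bound.

\section{Problem formulation}
\label{sec:form}

Write $[K]=\{1,\dots,K\}$. Let $\pmb{w}=(w_1,\dots,w_K)$ satisfy $w_1\geq\dots\geq w_K\geq 0$ and $w_1+\dots+w_K=1$. For a real vector $\pmb{a}=(a_1,\dots,a_K)$, let $a_{(i)}$ be its $i$th largest component, and put
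\[
\OWA_{\pmb{w}}(\pmb{a})=\sum_{i\in[K]}w_ia_{(i)}.
\]
An instance consists of $\pmb{w}$, a feasible set $\X\subseteq\{0,1\}^n$, and nonnegative cost vectors $\pmb{c}_1,\dots,\pmb{c}_K$. With $\pmb{F}(\pmb{x})=(\pmb{c}_1^T\pmb{x},\dots,\pmb{c}_K^T\pmb{x})$, the problem is
\[
\textsc{OWA}~\mathcal{P}:\quad \min_{\pmb{x}\in\X}\OWA_{\pmb{w}}(\pmb{F}(\pmb{x})).
\]

Fix an integer $\ell\geq 1$. As in~\cite{CGKZ18}, we append zero cost vectors and zero weights until $K=m\ell$ for an integer~$m$. The costs are nonnegative, so this does not change the value of any solution. Split $[K]$ into the blocks $B_k=\{(k-1)\ell+1,\dots,k\ell\}$, $k\in[m]$. Aggregation averages the costs and adds the weights in each block:
\[
\oa_k=\frac{1}{\ell}\sum_{i\in B_k}a_i,\qquad
\overline{\pmb{c}}_k=\frac{1}{\ell}\sum_{i\in B_k}\pmb{c}_i,\qquad
\ow_k=\sum_{i\in B_k}w_i.
\]
We write $\overline{\pmb{a}}=(\oa_1,\dots,\oa_m)$ and $\overline{\pmb{w}}=(\ow_1,\dots,\ow_m)$, and define
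\begin{equation}
\label{rho}
\rho=\max_{k\in[m]}\frac{w_1+\dots+w_k}{\ow_1+\dots+\ow_k}.
\end{equation}
The denominator equals $w_1+\dots+w_{k\ell}$ and $w_1>0$, so $0<\rho\leq 1$.

\section{The problem with nonincreasing weights}
\label{sec:main}

We first compare the OWA values of a vector before and after aggregation. We then apply the comparison to the cost vectors of feasible solutions.

\subsection{Auxiliary results}

The only tool is the following form of summation by parts.

\begin{lemma}
\label{lem:abel}
Let $t_1\geq\dots\geq t_r\geq 0$. If the reals $p_i$, $q_i$ satisfy $p_1+\dots+p_j\leq q_1+\dots+q_j$ for all $j\in[r]$, then $\sum_{i\in[r]}t_ip_i\leq\sum_{i\in[r]}t_iq_i$.
\end{lemma}
\begin{proof}
With $t_{r+1}=0$, we have
$\sum_{i\in[r]}t_i(q_i-p_i)=\sum_{j\in[r]}(t_j-t_{j+1})\sum_{i\in[j]}(q_i-p_i)\geq 0$.
\end{proof}

The next statement is the estimate of~\cite[Lemma~3]{CGKZ18}. Both halves of the proof use the fact that any $j$ terms of a nonincreasing sequence add up to at most its first $j$ terms.

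\begin{lemma}
\label{lem:main}
Every nonnegative vector $\pmb{a}=(a_1,\dots,a_K)$ satisfies
\[
\OWA_{\overline{\pmb{w}}}(\overline{\pmb{a}})
\overset{(a)}{\leq}\OWA_{\pmb{w}}(\pmb{a})
\overset{(b)}{\leq}\ell\rho\cdot\OWA_{\overline{\pmb{w}}}(\overline{\pmb{a}}).
\]
\end{lemma}
\begin{proof}
After forming $\overline{\pmb{a}}$, sort both cost vectors, so that $a_1\geq\dots\geq a_K$ and $\oa_1\geq\dots\geq\oa_m$. The two OWA values are then $\sum_i w_ia_i$ and $\sum_k\ow_k\oa_k$. Let $G_k$ be the set of new positions of the $\ell$ components that were averaged to form~$\oa_k$. The groups $G_1,\dots,G_m$ partition~$[K]$.

(a) Let $\pi$ be a random permutation of $[K]$ that maps each $B_k$ onto $G_k$ by a uniformly chosen bijection. Then $\mathbb{E}[a_{\pi(i)}]=\oa_k$ for $i\in B_k$. In every outcome, $a_{\pi(1)}+\dots+a_{\pi(j)}\leq a_1+\dots+a_j$ for all $j\in[K]$. Hence Lemma~\ref{lem:abel} with $t_i=w_i$ gives
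\[
\sum_{k\in[m]}\ow_k\oa_k=\mathbb{E}\Bigl[\sum_{i\in[K]}w_ia_{\pi(i)}\Bigr]\leq\sum_{i\in[K]}w_ia_i.
\]

(b) Let $u_k=\max_{i\in G_k}w_i$. Since the groups are disjoint,
\[
u_1+\dots+u_k\leq w_1+\dots+w_k\leq\rho\,(\ow_1+\dots+\ow_k)\qquad\text{for all }k\in[m].
\]
Hence the nonnegativity of $\pmb{a}$ and Lemma~\ref{lem:abel} with $t_k=\oa_k$ give
\[
\sum_{i\in[K]}w_ia_i\leq\sum_{k\in[m]}u_k\sum_{i\in G_k}a_i
=\ell\sum_{k\in[m]}u_k\oa_k\leq\ell\rho\sum_{k\in[m]}\ow_k\oa_k.\qedhere
\]
\end{proof}

To illustrate the notation, take $\ell=2$ and $\pmb{a}=(5,4,7,0,2,1)$, so that $\overline{\pmb{a}}=(4.5,\,3.5,\,1.5)$. The sorted vector is $(7,5,4,2,1,0)$, and the groups are $G_1=\{2,3\}$, $G_2=\{1,6\}$, $G_3=\{4,5\}$. Thus $(u_1,u_2,u_3)=(w_2,w_1,w_4)$. The numbers $u_k$ need not be monotone, and Lemma~\ref{lem:abel} does not require them to be.

\subsection{Aggregation algorithm}

Let $\overline{\pmb{F}}(\pmb{x})=(\overline{\pmb{c}}_1^T\pmb{x},\dots,\overline{\pmb{c}}_m^T\pmb{x})$. The $\ell$-\textsc{Aggregation Algorithm} of~\cite{CGKZ18} returns an optimal solution of the reduced problem
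\begin{equation}
\label{reduced}
\min_{\pmb{x}\in\X}\OWA_{\overline{\pmb{w}}}(\overline{\pmb{F}}(\pmb{x})),
\end{equation}
which has $m=K/\ell$ objectives. Its guarantee follows from Lemma~\ref{lem:main} by the usual three-step comparison, as in~\cite{CGKZ18}.

\begin{theorem}[{\cite[Theorem~5]{CGKZ18}}]
\label{thm:main}
For nonincreasing weights, the $\ell$-\textsc{Aggregation Algorithm} returns an $\ell\rho$-approximate solution of $\textsc{OWA}~\mathcal{P}$, where $\rho$ is given by~\eqref{rho}.
\end{theorem}
\begin{proof}
By linearity, $\overline{\pmb{F}}(\pmb{x})$ is the vector of block averages of the nonnegative vector $\pmb{F}(\pmb{x})$. Let $\overline{\pmb{x}}$ be the returned solution and let $\pmb{x}\in\X$. Lemma~\ref{lem:main}(b), the optimality of $\overline{\pmb{x}}$ in~\eqref{reduced}, and Lemma~\ref{lem:main}(a) give, in this order,
\[
\OWA_{\pmb{w}}(\pmb{F}(\overline{\pmb{x}}))
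\leq\ell\rho\,\OWA_{\overline{\pmb{w}}}(\overline{\pmb{F}}(\overline{\pmb{x}}))
\leq\ell\rho\,\OWA_{\overline{\pmb{w}}}(\overline{\pmb{F}}(\pmb{x}))
\leq\ell\rho\,\OWA_{\pmb{w}}(\pmb{F}(\pmb{x})).\qedhere
\]
\end{proof}

We close with two remarks, which are not needed for the proof. First, charging a whole group at its largest weight loses nothing in the worst case. The following instance is patterned on the examples in~\cite{CG18,CGKZ18}. Take any nonincreasing weight vector of length $K=m\ell$, let $k$ attain the maximum in~\eqref{rho}, and let $\delta>0$. Put $\X=\{(1,0),(0,1)\}$ and use the costs in Table~\ref{tab:bad}.

\begin{table}[ht]
\centering
\caption{A bad instance for given $\pmb{w}$ and $\ell$.}
\label{tab:bad}
\begin{tabular}{c|cc}
 & costs in each of $B_1,\dots,B_k$ & costs in each remaining block\\
\hline
$x_1$ & $(\ell,0,\dots,0)$ & $(0,\dots,0)$\\
$x_2$ & $(1+\delta,\dots,1+\delta)$ & $(0,\dots,0)$
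\end{tabular}
\end{table}

In each of the first $k$ blocks, the averaged costs of $x_1$ and $x_2$ are $1$ and $1+\delta$. The algorithm therefore returns $(1,0)$, whose OWA value is $\ell(w_1+\dots+w_k)$. The value of $(0,1)$ is $(1+\delta)(\ow_1+\dots+\ow_k)$. The quotient is $\ell\rho/(1+\delta)$, so the constant in Theorem~\ref{thm:main} cannot be lowered for any such weight vector.

Second, if~\eqref{reduced} is solved only within a factor $\gamma$, then the middle inequality in the proof of Theorem~\ref{thm:main} acquires this factor, and the ratio becomes $\gamma\ell\rho$. This recovers the $\epsilon K$-approximation of~\cite[Theorem~6]{CGKZ18}. Indeed, fix $\epsilon\in(0,1)$, consider an instance with $K\geq 2/\epsilon$ objectives before padding, and take $\ell=\lfloor\epsilon K/2\rfloor\geq\epsilon K/4$. The reduced problem has at most $\lceil 4/\epsilon\rceil$ objectives. A polynomial $2$-approximation algorithm for a constant number of objectives then gives the ratio $2\ell\rho\leq\epsilon K$ in polynomial time.

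\section{Conclusions}

The guarantee $\ell\rho$ of the $\ell$-\textsc{Aggregation Algorithm} comes from two comparisons of partial sums. Comparing partial sums of costs shows that aggregation cannot increase OWA. Comparing partial sums of weights, with one weight taken from each group, shows that it decreases OWA by a factor of at most~$\ell\rho$. The second comparison also explains the formula for~$\rho$: the cost of $k$ groups may be concentrated on the first $k$ ranks, while aggregation spreads it over the first $k\ell$.

\end{document}
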